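# Yuille–Poggio's Flow and the Inverse Problem for Confinement Zones of Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of even degree $n$ can be convexified by heat evolution, and the minimizer can then be traced back along the Yuille–Poggio flow. Q. Wang introduced the *confinement zone*, the set of points that this procedure cannot reach. We ask which sets are confinement zones, and whether the zone determines the flow, as it does for nonconvex quartics. We prove that the zones of degree $n$ are exactly the unions of at most $n/2-1$ disjoint compact intervals. A zone with $n/2-1$ nondegenerate components has as many endpoints as the flow has parameters. Nevertheless, for large $n$ there is an open set of such zones, each shared by exponentially many flows. We also give two sets of data for which the inverse problem has exactly one solution: the merge points of the second fingerprint and, up to translation, the $n/2-1$ levels and times at which the backward algorithm jumps.

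**Keywords:** Yuille–Poggio's flow · confinement zone · fingerprint theory · heat polynomials · polynomial optimization · inverse problem

**Mathematics Subject Classification:** 35K05 · 35R30 · 26C10 · 90C26

## 1 Background and Motivations

Trajectory methods minimize a polynomial by deforming it into a convex function and following the minimizer back. In 2014, Zhu, Zhao and Liu [1] proposed such a method with a quadratic regularization. Arikan, Burachik and Kaya [2] later used Steklov regularization, which succeeds for quartics but can fail in higher degree. In 2023, Wang [3] used the heat equation $p_t=\frac12p_{xx}$. The critical points then obey the equation of Yuille and Poggio [5],

$$\frac{dx}{dt}=-\frac{p_{xxx}(x,t)}{2p_{xx}(x,t)}.\tag{1}$$

Wang studied (1) for all initial values. He divided the line into an *escape zone*, whose trajectories continue for all time, and a *confinement zone* $\Omega(p)$. For $p=x^4+ax^3+bx^2+cx+d$ he found

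$$\Omega(p)=\Big[-\frac a4-\sqrt{3t^*},\,-\frac a4+\sqrt{3t^*}\Big],\qquad t^*=\frac{a^2}{16}-\frac b6\ge0.\tag{2}$$

In degree $n$ he described $\Omega(p)$ through the at most $n/2-1$ points where the fingerprints $\mathcal{FP}_2=\{p_{xx}=0\}$ and $\mathcal{FP}_3=\{p_{xxx}=0\}$ meet, and he computed it numerically for a sextic.

Two polynomials with positive leading coefficients generate the same flow (1) exactly when one is a positive multiple of the other plus an affine function. We call them *equivalent*. By (2), every compact interval is the zone of exactly one class of quartics. In degree $n=2m+2$, a class has $2m$ parameters and a zone with $m$ components has $2m$ endpoints. This raises a natural question: **can the confinement zone be prescribed arbitrarily, and does it determine the flow?**

The closest earlier results use other data. Yuille and Poggio [4] showed in 1985 that almost every polynomial signal is determined up to a factor by its fingerprint. In 1986, Johansen, Skelboe, Grue and Andersen [6] proved a uniqueness theorem for signals using only the merge points, which they called toppoints. The uniqueness part of our Theorem 2.1 is a polynomial version of their result. The theorems of Davis and MacLane prescribe the critical values of a real polynomial; see [7] and the survey of Eremenko and Yuditskii [8]. Our Theorem 3.1 is an analogue for heat evolution, and its proof borrows the covering argument used for the Lyashko–Looijenga map [9]. We know of no earlier work on the inverse problem for $\Omega(p)$.

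Throughout, $p$ has degree $n=2m+2\ge4$ and is normalized so that $q=p'$ is monic. We put $u=p''$. Table 1 lists the other notation.

| Notation | Definition | Index |
|---|---|---|
| $\mathcal P_d$, $H_j$ | real polynomials of degree at most $d$; evolution of $x^j$ | Section 2.1 |
| $M(f)$ | multiset of merge points of $f$ | Definition 2.1 |
| $\gamma_c$, $\tau(c)$ | backward trajectory of level $c$; time at which it stops | Section 3.1 |
| $\mathcal U$ | polynomials $q$ with $m$ jump levels | Section 3.2 |
| $E$, $\Delta$ | endpoint map; determinant of the merge points | Section 5.1 |

*Table 1. List of notations.*

Our main contribution is the answer to both parts of the question. Every union of at most $m$ compact intervals is a zone of degree $2m+2$ (Theorem 4.1). The zone does not determine the flow in high degree, even when it has $m$ components (Theorem 5.1).

## 2 Heat evolution and merge points of polynomials

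### 2.1 Real zeros under heat evolution

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. We identify $f\in\mathcal P_d$ with its evolution

$$f(x,t)=\sum_{j\ge0}\frac{t^j}{2^jj!}f^{(2j)}(x),$$

which is defined for **all real** $t$. For $t>0$ it is the convolution of $f$ with the Gaussian of variance $t$. The evolution of $x^j$ is denoted by $H_j$. Thus $H_j(x,-1)=He_j(x)$ is the monic Hermite polynomial.

**Definition 2.1.** The *order* of $f\ne0$ at $P=(x_0,t_0)$ is the multiplicity $k$ of $x_0$ as a zero of $f(\cdot,t_0)$. If $k\ge2$, then $P$ is a *merge point* of *weight* $\lfloor k/2\rfloor$. We write $M(f)$ for the multiset of merge points in $\mathbb R^2$, repeated according to weight.

The points of $M(u)$ with $t\ge0$ form $\mathcal{FP}_2\cap\mathcal{FP}_3$. The next lemma is the polynomial case of Sturm's theory of zeros [10]; see also [11, Lemma 3.1]. A proof is included in Appendix A.

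**Lemma 2.1.** *Let $f\neq0$ have degree $d$.*

(a) *Near a zero $P$ of order $k$, the zero set consists of $P$, of $k$ arcs of simple zeros arriving from earlier times, and, exactly when $k$ is odd, of one arc of simple zeros leaving to later times.*

(b) *The total weight of $M(f)$ is $\lfloor d/2\rfloor$. The number of real zeros at time $t$, with multiplicity, is $d$ minus twice the weight of the merge points earlier than $t$.*

(c) *Let $f_\nu\to f$ with bounded degrees. Every point $P$ has arbitrarily small neighborhoods in which $M(f_\nu)$, for large $\nu$, has the weight that $P$ has in $M(f)$. In particular, $M$ is continuous on polynomials of fixed degree.*

We call $q(P)$ the *level* of $P$. A merge point of $u$ of order two is called *nondegenerate*. There the system $u=u_x=0$ has Jacobian $-u_{xx}^2/2\ne0$, so the point moves smoothly when $q$ is perturbed. Since $q_x=q_t=0$ at $P$, the perturbation $q+\varepsilon W$ changes its level and time at the rates

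$$\delta c=W(P),\qquad \delta t=-\frac{2W_x(P)}{u_{xx}(P)}.\tag{3}$$

This holds for all smooth solutions $q,W$ of the heat equation.

### 2.2 Prescribing the merge points

**Lemma 2.2.** *Let $Q_1,\dots,Q_r\in\mathbb R^2$ be distinct and let $k_1+\dots+k_r=m$, with $k_l\ge1$. Arbitrary values of $\partial_x^jW(Q_l)$, $0\le j<2k_l$, are attained by exactly one $W\in\mathcal P_{2m-1}$.*

*Proof.* There are $2m$ linear conditions on a space of dimension $2m$. A nonzero solution of the homogeneous problem would have total weight at least $m$, contrary to Lemma 2.1(b). ∎

**Theorem 2.1.** *The map $M$ is a homeomorphism from the monic polynomials of degree $2m$ onto the space of $m$-point multisets of $\mathbb R^2$.*

*Proof.* Given points $Q_l$ with multiplicities $k_l$, Lemma 2.2 yields exactly one monic polynomial of degree $2m$ with order at least $2k_l$ at each $Q_l$. By Lemma 2.1(b), its multiset is the prescribed one. So $M$ is a bijection, and it is continuous by Lemma 2.1(c).

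Suppose $M(f_\nu)\to M(f)$, and let $v$ be a limit point of $f_\nu/\|f_\nu\|$. By Lemma 2.1(c), $M(v)$ contains $M(f)$. Hence $v$ has degree $2m$ and is a multiple of $f$. Therefore $f_\nu\to f$. ∎

**Example 2.1.** For sextic $p$, the merge points are found in [3] by solving an equation of degree six. The inverse problem has a rational solution. The merge points are $(0,0)$ and $(\xi,s)\ne(0,0)$ exactly when $p''$ is proportional to

$$x^4-\frac{2\xi(\xi^4+2\xi^2s+3s^2)}{\xi^4+3s^2}\,x^3+\frac{\xi^6+3\xi^4s+9\xi^2s^2-9s^3}{\xi^4+3s^2}\,x^2 .$$

## 3 Confinement zone and jump levels

### 3.1 The backward trajectories

Equation (1) says that $q$ is constant along each trajectory. The trajectories are therefore the arcs of simple zeros of the polynomials $q-c$. They stay bounded in bounded time, and can stop only at a multiple zero of $q-c$.

**Definition 3.1.** A point $h$ *escapes* if $u(h,0)\ne0$ and the trajectory from $(h,0)$ exists for all $t\ge0$. The *confinement zone* $\Omega$ is the set of all other points.

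By Lemma 2.1(a), a trajectory stops in forward time exactly when it meets another one. So this is the definition of [3], with singular initial points counted as confined.

For large $t$ we have $u>0$, and there is one trajectory $\gamma_c$ of each level $c$. Let $(\tau(c),\infty)$ be its maximal interval of existence. If $\tau(c)<0$, then $X(c)=\gamma_c(0)$ is the output of the backward algorithm for $p(x)-cx$.

If $\tau(c)>-\infty$, we call $c$ a *jump level*, $\tau(c)$ its *time*, and the endpoint of $\gamma_c$ its *tip*. By Lemma 2.1(a), $q-c$ has odd order at least three at the tip. Thus a tip is a merge point of $u$ of even order.

**Lemma 3.1.** *There are at most $m$ jump levels, and $\Omega$ is the disjoint union of the intervals $[X(c-),X(c+)]$ with $\tau(c)\ge0$. Outside $\Omega$ we have $u(\cdot,0)>0$. The function $\tau$ is upper semicontinuous in $(q,c)$.*

*Proof.* The bound follows from Lemma 2.1(b). The escaping points form the range of $X$, and $u>0$ along each $\gamma_c$. The function $X$ is continuous where defined. It is strictly increasing because trajectories of different levels never meet, and it tends to $\pm\infty$ with $c$. This gives the formula for $\Omega$.

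By Lemma 2.1(c), there is a locally uniform $T$ such that $u>0$ for $t\ge T$. The point $\gamma_c(T)$ is continuous in $(q,c)$. The last assertion follows from continuous dependence for (1). ∎

### 3.2 Polynomials with the maximal number of jump levels

Let $\mathcal U$ be the set of monic $q$ of degree $2m+1$ with $m$ jump levels. To recognize its members, call $u$ *regular* if it has $m$ distinct merge points, all with $u_{xx}>0$.

By Lemma 2.1(a), the zero set of a regular $u$ consists of $m$ disjoint *arches*. The $i$-th arch is a pair of arcs $\alpha_i(t)<\beta_i(t)$, $t<t_i$, together with the point $P_i=(x_i,t_i)$ where they meet. No arch lies under another. Otherwise, just above the highest arch under a given one we would have $u<0$, whereas $u_t=u_{xx}/2>0$ at its top. We number the arches from left to right. Regularity and this numbering are stable under small perturbations.

**Lemma 3.2.** *We have $q\in\mathcal U$ if and only if $u$ is regular and the levels $c_i=q(P_i)$ satisfy $c_1<\dots<c_m$. In that case the $P_i$ are the tips. Moreover, there are trajectories $a_i(t)<b_i(t)$ of level $c_i$, defined for all $t<t_i$, which meet at $P_i$ and enclose the $i$-th arch and no other. With $a_i(t_i)=b_i(t_i)=x_i$,*

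$$\Omega=\bigcup_{t_i\ge0}[a_i(0),b_i(0)].\tag{4}$$

*Proof.* Suppose $u$ is regular and the levels increase. We use the comparison principle of [3]: along a zero of $u$, the value of $q$ changes at the rate $u_x/2$. Hence

$$q(\beta_i(t),t)<c_i<q(\alpha_i(t),t),\qquad t<t_i.$$

The polynomial $q-c_j$ has order three at $P_j$, so one trajectory leaves $P_j$. It could stop only on the right half of an arch $i<j$, where $q\le c_i<c_j$, or on the left half of an arch $i>j$, where $q\ge c_i>c_j$. Both are impossible. So this trajectory is $\gamma_{c_j}$, and $q\in\mathcal U$.

Conversely, let $q\in\mathcal U$, and number the tips by increasing level. They exhaust $M(u)$ and have even order, hence order two. Since $u>0$ along $\gamma_{c_i}$, we have $u_{xx}(P_i)>0$. Thus $u$ is regular.

Let $a_i,b_i$ be the outer two of the three arcs of level $c_i$ arriving at $P_i$. They extend to all $t<t_i$, because $u$ has no other merge point of this level. By Rolle's theorem they enclose the arch through $P_i$ near its top, and they can never cross it.

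Let $R_i$ be the union of $\gamma_{c_i}$ and the closed region between $a_i$ and $b_i$. Its left and right boundaries are graphs over the whole time axis, on which $q=c_i$. Graphs of different levels do not meet. So the $R_i$ are disjoint and ordered like their levels, and the same is true of the arches.

No point of $[a_i(0),b_i(0)]$ escapes, since a trajectory cannot cross $a_i$ or $b_i$, and $u(P_i)=0$. In each of the $m+1$ open strips outside the $R_i$ we have $u>0$. There $q$ differs from the boundary levels, so a trajectory starting in a strip remains in it forever. This proves (4). ∎

In particular, $\mathcal U$ is open. If $t_i>0$, then $a_i(0)$ is the first point to the left of $\alpha_i(0)$ where $q=c_i$. It is a simple root, and so depends smoothly on $q$. The same holds for $b_i(0)$.

### 3.3 Prescribing the jump levels and their times

Call $q$ *centered* if its coefficient of $x^{2m}$ vanishes. The scaling $q^\lambda(x)=\lambda^{-2m-1}q(\lambda x)$ divides positions by $\lambda$, times by $\lambda^2$, and levels by $\lambda^{2m+1}$.

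**Lemma 3.3.** *Let $q_\nu$ be an unbounded sequence of centered monic polynomials of degree $2m+1$. Along a subsequence there are $\lambda_\nu\to\infty$ such that $q_\nu^{\lambda_\nu}\to q$, where some merge point of $q'$ has nonzero time or nonzero level. Consequently, a family of centered monic polynomials is bounded if the merge points of their derivatives have bounded times and levels.*

*Proof.* Choose $\lambda_\nu$ so that the largest non-leading coefficient of $q_\nu^{\lambda_\nu}$ has modulus one. A subsequence with $\lambda_\nu\to\infty$ converges to a centered $q\ne x^{2m+1}$.

If all merge points of $q'$ have time zero, then $q'=(2m+1)\prod_{i=1}^m(x-x_i)^2$, so $q$ is strictly increasing. If they also have level zero, all $x_i$ coincide. Centering then gives $q=x^{2m+1}$, a contradiction. The last assertion follows from Lemma 2.1(c). ∎

**Theorem 3.1.** *For any $c_1<\dots<c_m$ and any real $t_1,\dots,t_m$, exactly one centered monic $q$ of degree $2m+1$ has the jump levels $c_i$ with times $t_i$. The correspondence is a diffeomorphism.*

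*Proof.* Let $\Psi$ send a centered $q\in\mathcal U$ to its data $(c_i,t_i)$. The tangent space is $\mathcal P_{2m-1}$. By (3) and Lemma 2.2, $\Psi$ is a local diffeomorphism.

Suppose $\Psi(q_\nu)$ converges to data with $c_1<\dots<c_m$. By Lemma 3.3, a subsequence converges to some $q$. Upper semicontinuity gives $\tau(c_i)\ge t_i>-\infty$ for every $i$, so $q\in\mathcal U$. Thus $\Psi$ is proper.

A proper local diffeomorphism is a covering, and the target is convex. Hence each component of the domain is mapped diffeomorphically onto the target. In particular, each component contains a polynomial with all $t_i=0$. By Lemma 3.2, such polynomials are exactly those with

$$q'=(2m+1)\prod_{i=1}^m(x-x_i)^2,\qquad x_1<\dots<x_m,\quad\sum x_i=0.\tag{5}$$

They form a nonempty connected set. So there is exactly one component. ∎

**Remark 3.1.** The map $(x,t)\mapsto(q(x,t),t)$ sends the union of all $\gamma_c$ bijectively onto the plane slit along the rays $\{c_i\}\times(-\infty,t_i]$. Theorem 3.1 says that every such comb occurs once, as for the conformal comb maps of [8].

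## 4 Realization of confinement zones

We can now answer the first part of the question. Single points are allowed as intervals.

**Theorem 4.1.** *A subset of $\mathbb R$ is the confinement zone of a polynomial of degree $2m+2$ if and only if it is a union of at most $m$ disjoint compact intervals.*

*Proof.* Necessity is Lemma 3.1, and $x^{2m+2}+x^2$ has empty zone. Let $r$ intervals be given, $1\le r\le m$, and let $I$ be the set of indices of those that are single points. In Theorem 3.1 fix

$$c_1=0,\qquad t_i=0\ \ (i\in I),\qquad t_i=-1,\ \ c_i=c_{i-1}+1\ \ (i>r).$$

The free parameters are the differences $c_{i+1}-c_i>0$ for $i<r$, and the times $t_i>0$ for $i\le r$, $i\notin I$. They form a vector $w$ in an open orthant $\mathcal O$.

Write $a_i=a_i(0)$ and $b_i=b_i(0)$. Define a continuous map $F:\mathcal O\to\mathcal O$ by assigning the gap $a_{i+1}-b_i$ to the coordinate $c_{i+1}-c_i$, and the length $b_i-a_i$ to the coordinate $t_i$. Since zones can be translated, it suffices to show that $F$ is onto. If there are no free parameters, there is nothing to prove. Otherwise we establish two properties.

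*(i) If $F(w_\nu)$ is bounded, so is $w_\nu$.* If not, the corresponding $q_\nu$ are unbounded. Rescale them as in Lemma 3.3, with limit $q$. The rescaled zones have diameters tending to zero, and they contain zeros of the rescaled derivatives. Along a subsequence they therefore shrink to a point $y$.

By Lemma 3.1, $q'\ge0$, so $q'$ has no merge point of positive time. It has none of negative time either, since the rescaled times are at least $-\lambda_\nu^{-2}$. The first $r$ rescaled levels are attained on the zone, so they tend to $q(y)$. This limit is zero because $c_1=0$. The remaining rescaled levels then also tend to zero. This contradicts Lemma 3.3.

*(ii) If $w_\nu$ is bounded and one coordinate tends to zero, so does the same coordinate of $F(w_\nu)$.* By Lemma 3.3, we may assume that $q_\nu\to q$ and that all levels and endpoints converge. We have

$$c_{i+1}-c_i=\int_{b_i}^{a_{i+1}}q_\nu'(x)\,dx,$$

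with positive integrand. If the left side tends to zero, then $q'$ vanishes on the interior of the limiting gap, which must therefore be empty.

Next, the arcs $a_i(t),b_i(t)$ join $(a_i,0)$ to $(b_i,0)$. So for each $x\in[a_i,b_i]$ we have $q_\nu(x,t)=c_i$ for some $t\in[0,t_i]$. If $t_i\to0$, then $q$ is constant on the limiting interval, which must be a point.

Now consider $G_s(w)=(1-s)w+sF(w)$ for $0\le s\le1$. Suppose $G_{s_\nu}(w_\nu)$ stays in a compact subset of $\mathcal O$. Since $\|G_s(w)\|_1\ge\min(\|w\|_1,\|F(w)\|_1)$, property (i) shows that $w_\nu$ is bounded. By (ii), its coordinates stay away from zero. Thus $G$ is a proper homotopy from the identity to $F$. So $F$ is proper and has degree one, and it is onto. ∎

## 5 Case study of high degree polynomials

We now answer the second part of the question.

**Theorem 5.1.** *There is an integer $m_0$ with the following property. For every $m\ge m_0$ there is a nonempty open set of configurations $a_1<b_1<\dots<a_m<b_m$ for which $\bigcup_i[a_i,b_i]$ is the confinement zone of at least*

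$$3^{\lfloor m/m_0\rfloor}$$

*pairwise inequivalent polynomials of degree $2m+2$.*

The proof shows that the Jacobian of the endpoint map changes sign. This requires three lemmas.

### 5.1 The Jacobian of the endpoint map

Let $\mathcal U_+$ be the set of $q\in\mathcal U$ with all $t_i>0$, taken modulo additive constants. Distinct elements correspond to inequivalent $p$. Let $E$ send $q\in\mathcal U_+$ to the increasing sequence of the $2m$ endpoints of its zone.

Take $r=m$ and $I=\emptyset$ in Section 4. By Theorem 3.1, $\mathcal U_+$ has global coordinates $(\sigma,w)\in\mathbb R\times\mathcal O$, where $\sigma$ is a translation. Describe a configuration by its left endpoint, gaps and lengths. Then $E(\sigma,w)=(\sigma+a_1(w),F(w))$. Hence $E$ is a smooth proper map of degree $\pm1$ between connected manifolds.

For $q\in\mathcal U$ with tips $P_1,\dots,P_m$, put

$$\Delta(q)=\det\big(H_j(P_i)\big)_{1\le i\le m,\ 0\le j<m}.$$

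For large $S$, the polynomial $q(\cdot,-S)$ belongs to $\mathcal U_+$.

**Lemma 5.1.** *There is a sign $\kappa_m=\pm1$ such that, if $q\in\mathcal U$ and $\Delta(q)\ne0$, the Jacobian of $E$ at $q(\cdot,-S)$ has the sign of $\kappa_m\Delta(q)$ for all large $S$.*

*Proof.* Put $A_i=(a_i(-S),-S)$ and $B_i=(b_i(-S),-S)$. By (3), a variation $W$ moves the endpoints at the rates

$$\frac{W(P_i)-W(A_i)}{u(A_i)},\qquad\frac{W(P_i)-W(B_i)}{u(B_i)}.$$

The denominators are positive, and heat evolution acts unitriangularly on coefficients. So the Jacobian has the sign of the determinant $J$ with rows

$$\big(H_j(A_i)-H_j(P_i)\big)_{j=1}^{2m},\qquad\big(H_j(B_i)-H_j(P_i)\big)_{j=1}^{2m}.$$

Let $h_1<\dots<h_{2m+1}$ be the zeros of $He_{2m+1}$. As $S\to\infty$,

$$S^{-m-1/2}q(\sqrt S\,y,-S)\to He_{2m+1}(y).$$

Exactly $2i-2$ zeros of $u$ lie to the left of $A_i$, and $2i$ to the left of $B_i$. Therefore

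$$a_i(-S)/\sqrt S\to h_{2i-1},\qquad b_i(-S)/\sqrt S\to h_{2i+1}.$$

Between $B_i$ and $A_{i+1}$, the function $u$ is of exact order $S^m$, while $q$ increases by the constant $c_{i+1}-c_i$. The distance between these points is thus $O(S^{-m})$. It follows that $H_j(A_{i+1})-H_j(B_i)=O(S^{-1/2})$ for $j\le2m$.

Subtract the row of $B_i$ from that of $A_{i+1}$, for $1\le i<m$. These $m-1$ rows now have entries $H_j(P_i)-H_j(P_{i+1})+o(1)$. The other $m+1$ rows have entries $S^{j/2}(He_j(h_{2l+1})+o(1))$, $0\le l\le m$. In the Laplace expansion along the latter rows, the highest power of $S$ comes from the columns $m,\dots,2m$. Hence

$$S^{-(m+(m+1)+\dots+2m)/2}J\longrightarrow\pm\,\Delta(q)\,\det\big(He_j(h_{2l+1})\big)_{0\le l\le m,\ m\le j\le2m},$$

where the sign depends only on $m$.

It remains to show that the last determinant is nonzero. Let a combination $V$ of $He_m,\dots,He_{2m}$ vanish at $h_1,h_3,\dots,h_{2m+1}$. It is orthogonal to $\mathcal P_{m-1}$ for the Gaussian weight. Gauss–Hermite quadrature has positive weights $\lambda_l$ and is exact up to degree $4m+1$. So

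$$\sum_{l=1}^m\lambda_{2l}V(h_{2l})f(h_{2l})=0\qquad\text{for all }f\in\mathcal P_{m-1}.$$

Thus $V$ vanishes at all $2m+1$ nodes, and $V=0$. ∎

For the polynomials (5), $\Delta$ is a positive Vandermonde determinant. We next construct a polynomial with $\Delta<0$.

### 5.2 Two drifting arches

An exponential factor makes zeros drift. The top of a tall arch can then overtake the top of a shorter arch that starts on its right.

**Lemma 5.2.** *There are $K>0$ and a monic quintic $g$ with five simple real zeros such that the evolution*

$$q_*(x,t)=e^{-2Kx+2K^2t}g(x-2Kt,t)\tag{6}$$

*of $e^{-2Kx}g(x)$ has the following properties. The function $u_*=\partial_xq_*$ has exactly five zeros at time zero, all simple. The first two merge at $P_1^*=(x_1^*,t_1^*)$ and the next two at $P_2^*=(x_2^*,t_2^*)$. These are its only merge points, $\partial_x^2u_*>0$ at both, and*

$$q_*(P_1^*)<q_*(P_2^*)<0,\qquad x_1^*-Kt_1^*>x_2^*-Kt_2^*.\tag{7}$$

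*Proof.* Apply Theorem 3.1 with $m=2$, levels $(-\varepsilon,0)$ and times $(2,1)$. By Lemma 3.3, there is a limit point $g_0$ as $\varepsilon\to0$. It has order at least three at two points $(\xi_1,2)$ and $(\xi_2,1)$. Both orders equal three by Lemma 2.1(b), so $g_0'''>0$ at both points. Thus $g_0'$ is regular, and by stability its right arch is the one ending at time $1$. By interlacing, the three rightmost of the five zeros of $g_0$ merge at time $1$. The three zeros then remaining merge at time $2$.

Fix $K>\max(0,\xi_2-\xi_1)$ and first take $g=g_0$ in (6). The zeros of $u_*$ are those of $(g_x-2Kg)(x-2Kt,t)$, so Lemma 2.1 applies to them with $d=5$. By Rolle's theorem, one lies between any two consecutive zeros of $q_*$. Another lies to the right of them all, since $q_*\to0$ as $x\to+\infty$.

Hence the third and fourth zeros of $u_*$ merge at $P_2^*=(\xi_2+2K,1)$, and the first two at $P_1^*=(\xi_1+4K,2)$. Both points have level zero and $\partial_x^2u_*>0$. The second inequality of (7) holds by the choice of $K$.

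Finally, replace $g_0$ by $g_0+\varepsilon W$ with $W\in\mathcal P_3$. By Lemma 2.2 and (3), we can choose $W$ so that the two levels become $-2\varepsilon+O(\varepsilon^2)$ and $-\varepsilon+O(\varepsilon^2)$. All other properties persist for small $\varepsilon>0$. ∎

### 5.3 A polynomial with negative determinant

**Lemma 5.3.** *For every sufficiently large even $k$, with $m=k+3$, there is $q\in\mathcal U$ such that $\Delta(q)<0$.*

*Proof.* Positive constant factors do not affect the tips, so we need not keep $q$ monic.

*Step 1: a one-parameter family.* Put $D=k/K$. For $z\le D$ to the right of $0$ and of all zeros of $g$, let

$$q_{k,z}(x)=g(x)\Big(1-\frac xz\Big)\Big(1-\frac xD\Big)^{2k+1}.$$

It has degree $2m+1$ and positive leading coefficient. If $z<D$, its derivative has six simple zeros to the left of $D$ and a zero of order $2k$ at $D$. If $z=D$, these numbers are five and $2k+1$. In either case the derivative has exactly six real zeros for small $t>0$.

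As $k,z\to\infty$, the polynomials converge to $e^{-2Kx}g(x)$ locally uniformly in $\mathbb C$, with a common bound $Ce^{C|x|}$. Their evolutions therefore converge to $q_*$, with all derivatives, on compact subsets of $\{t\ge0\}$.

Consequently there are $\eta>0$ and $Z_0$ such that the following holds for large $k$ and $Z_0\le z\le D$. The first four zeros of the derivative merge in pairs at points $P_1,P_2$ near $P_1^*,P_2^*$, with levels $c_1<c_2<-\eta$. The last two must then merge at a nondegenerate point $P_3$, of positive time, with $u_{xx}>0$. Its level $c_3(z)$ is continuous in $z$ by Lemma 2.1(c).

*Step 2: tuning the third level.* For $z=D$, the sixth zero starts at $(D,0)$, at level zero. Along it $q$ increases at the rate $u_x/2>0$. Hence $c_3(D)>0$.

Now fix a large $Z$, put $z=Z$, and let $k\to\infty$. The limit $q_Z$ is (6) with $g$ replaced by $G=(1-x/Z)g$. The sextic $G'-2KG$ has positive leading coefficient, and six simple real zeros by Rolle's theorem. The first four zeros of $\partial_xq_Z$ merge near $P_1^*,P_2^*$, and the last two merge at a nondegenerate point $Q$.

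To the right of $Q$, the function $q_Z$ is increasing and tends to zero. So $q_Z(Q)<0$. Since $P_3\to Q$, we obtain $c_3(Z)<0$ for large $k$.

By continuity, $-\eta<c_3(z)<0$ for some $z\in(Z,D)$. As $Z$ was arbitrarily large, we can choose such values $z=z_k$ with $z_k\to\infty$. For this choice,

$$c_1<c_2<c_3<0,\qquad P_1\to P_1^*,\qquad P_2\to P_2^*.$$

Moreover, $P_3$ leaves every compact set. Indeed, a limit point would be a merge point of $u_*$, and near $P_i^*$ the implicit function theorem allows only $P_i$.

*Step 3: splitting the multiple zero.* Fix $k$. In $q_{k,z_k}'$ replace the factor $(x-D)^{2k}$ by $\omega^2$, where $\omega=\prod_{j=1}^k(x-y_j)$ and $y_1<\dots<y_k$ are close to $D$. Let $q$ be the primitive with the same constant term.

The merge points of $q'$ are three points $\tilde P_i$ near the $P_i$, together with the points $(y_j,0)$. All have $u_{xx}>0$, and the arches occur in this order. The levels $q(y_j)$ increase with $j$ and are close to zero. By Lemma 3.2, $q\in\mathcal U$.

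Compute $\Delta(q)$ in the basis $1,x,\dots,x^{k-1},\omega,x\omega,x^2\omega$, a unitriangular change from the monomials. Since $k$ is even, $\Delta(q)$ is the positive Vandermonde determinant of the $y_j$ times

$$\det\big((x^j\omega)(\tilde P_i)\big)_{1\le i\le3,\ 0\le j\le2}.$$

Here each entry is a value of the evolution of $x^j\omega$. As all $y_j\to D$, this determinant tends to a positive multiple of

$$\Delta_k=\det\begin{pmatrix}1&e_1&s_1\\1&e_2&s_2\\1&e_3&s_3\end{pmatrix},$$

where $e_i$ and $s_i$ are the first and second moments of the probability density

$$\rho_i(x)\ \propto\ (1-x/D)^k\,e^{-(x-x_i)^2/(2t_i)},\qquad P_i=(x_i,t_i).$$

It suffices to show that $\Delta_k<0$ for large $k$.

*Step 4: the sign.* We have $(1-x/D)^k\to e^{-Kx}$, with the bound $e^{K|x|}$. By dominated convergence, $e_i\to x_i^*-Kt_i^*$ and $s_i$ is bounded, for $i=1,2$.

We claim that $s_3\to\infty$. Fix $R>0$ and put $L=3R$. Uniformly for $|x|\le R$,

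$$\frac{\rho_3(x+L)+\rho_3(x-L)}{\rho_3(x)}=(2+o(1))\,e^{-L^2/(2t_3)}\cosh\Big(\frac{L(x_3-x)}{t_3}-KL\Big).$$

Along a subsequence with $t_3\to\infty$, the right side is at least $2-o(1)$. Along a subsequence with $t_3$ bounded we have $|x_3|\to\infty$, and the right side tends to infinity. So the ratio exceeds one for all large $k$. Therefore $\rho_3$ gives $[-R,R]$ mass at most $1/2$, and $s_3\ge R^2/2$. This proves the claim.

Since $|e_3|\le\sqrt{s_3}$, we obtain

$$\Delta_k=(e_2-e_1)s_3+O(\sqrt{s_3}).$$

By (7), $e_2-e_1$ has a negative limit. Hence $\Delta_k<0$ for large $k$. ∎

### 5.4 Proof of Theorem 5.1

Fix $m_0=k+3$ as in Lemma 5.3. For $m=m_0$, the determinant $\Delta$ takes both signs on $\mathcal U$. By Lemma 5.1, so does the Jacobian of $E$.

Take a point where the sign of the Jacobian is opposite to the degree of $E$. A neighborhood of it is mapped onto an open set, which contains a regular value $\Omega_0$ by Sard's theorem. The signs at the preimages of $\Omega_0$ add up to the degree. So there are at least three preimages, all with nonzero Jacobian.

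Now write $m=lm_0+m'$ with $0\le m'<m_0$. We use $l$ blocks of size $m_0$, each with target $\Omega_0$. If $m'>0$, we add one block of size $m'$, whose target is any regular value of its endpoint map. That value is attained, by Theorem 4.1.

Choose a preimage for each block. There are at least $3^l$ choices. Represent elements of $\mathcal U_+$ by the monic multiples of their derivatives. For $v_j$ near the chosen preimages, put

$$u_L(x)=\prod_jv_j(x-jL),$$

and let $q_L$ be a primitive. After division by a positive constant depending only on $j$ and $L$, the polynomial $u_L(x+jL)$ tends to $v_j(x)$ as $L\to\infty$. The convergence is $C^1$ in the coefficients of all the $v_j$.

The merge points and endpoints of each block are nondegenerate solutions of their defining equations. They therefore persist and converge in $C^1$. These merge points account for the full weight $m$, so $u_L$ is regular. The levels increase within each block. They also increase from one block to the next, because $u_L(\cdot,0)>0$ between the last endpoint of one block and the first endpoint of the next. By Lemma 3.2, a positive multiple of $q_L$ lies in $\mathcal U_+$.

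After the shifts $jL$ are subtracted, the map $(v_j)_j\mapsto E(q_L)$ thus converges in $C^1$ to the product of the endpoint maps of the blocks. That product is a local diffeomorphism at each chosen tuple. By the inverse function theorem, for large $L$ every configuration near the union of the shifted targets has a preimage near each tuple. Different tuples give different $u_L$, since the factors $v_j$ can be recovered from the separated groups of zeros. This gives at least $3^l$ inequivalent polynomials. ∎

## 6 Conclusion

We have determined all confinement zones in every even degree. Apart from the bound $n/2-1$ on the number of intervals, there is no restriction on the set that the backward algorithm cannot reach. The bijection between zones and flows that holds for quartics fails in high degree, where a zone with the maximal number of components can be shared by exponentially many flows. In contrast, the merge points can be chosen freely and determine the flow. So can $n/2-1$ jump levels and their times, which determine it up to translation.

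The proof of Theorem 5.1 is asymptotic and gives no numerical value of $m_0$. We do not know the least degree in which uniqueness fails. In particular, we have not decided whether a zone with two components determines the flow of a sextic.

## Appendix A. Proof of Lemma 2.1

(a) If $f$ has order $k$ at $(x_0,t_0)$, then $f(x_0+x,t_0+t)=\sum_{j\ge k}C_jH_j(x,t)$ with $C_k\ne0$. Hence

$$\varepsilon^{-k}f(x_0+\varepsilon y,t_0\pm\varepsilon^2)\to C_kH_k(y,\pm1).$$

The polynomial $H_k(y,-1)=He_k(y)$ has $k$ simple real zeros. The polynomial $H_k(y,1)=i^kHe_k(-iy)$ has $k$ simple zeros on the imaginary axis, and $0$ is one of them exactly when $k$ is odd. By Hurwitz's theorem these limits describe all $k$ complex zeros of $f(\cdot,t)$ near $x_0$. By conjugation symmetry, such a zero is real exactly when its limit is real. This proves (a).

(b) Similarly, $\lambda^{-d}f(\lambda y,\pm\lambda^2)$ tends to a nonzero multiple of $H_d(y,\pm1)$ as $\lambda\to\infty$. So $f(\cdot,t)$ has $d$ simple real zeros for $t\ll0$, and $d\bmod2$ simple real zeros for $t\gg0$. The merge points thus form a compact set. It is discrete by (a), hence finite. Again by (a), the number of real zeros changes only just after a merge time, when it drops by twice the weight of the merge points at that time. This proves (b).

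(c) Choose a small closed rectangle around $P$ that contains no other merge point of $f$, with $f\ne0$ on its vertical sides. The zeros of $f$ on the horizontal sides are simple. For large $\nu$, therefore, $f_\nu$ has no zeros on the vertical sides, and it has the same numbers of zeros as $f$ on the horizontal sides, all simple. For each of the two polynomials, the number on the bottom minus the number on the top is twice the weight inside. This proves (c). ∎
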